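# Lipschitz Dueling Bandits in Small Space without a Transfer Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits on $[0,1]^d$ when preferences are Lipschitz and the learner has little memory. Sharma, Jain, Aggarwal and Ghalme obtain regret $\tilde O(T^{\frac{d_z+1}{d_z+2}})$ with $O(d\log T)$ bits, assuming a utility function, a bi-Lipschitz transfer function and a known zooming dimension $d_z$. We obtain the same rate and space under strong stochastic transitivity alone, without knowing $d_z$. We then show that the rate changes when transitivity is weakened. Under moderate stochastic transitivity, $O(\log^2T)$ bits give regret $\tilde O(T^{a/(a+1)})$, where $a=\frac12\big(1+\sqrt{4d_z^2+8d_z+1}\big)$. For $d_z=d$, we prove that this irrational exponent is optimal among all learners with $T^{o(1)}$ bits. On the unit interval it equals $(29-\sqrt{13})/36\approx0.705$, whereas unlimited memory gives $2/3$.

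## 1 Introduction

When a continuous parameter is tuned from human judgments, the data are usually comparisons between two settings. Sharma et al. (2026) model this as a Lipschitz dueling bandit, in which $x$ beats $y$ with probability $\rho(f(x)-f(y))$. Their algorithm compares every region with one near-optimal reference arm, and it matches the regret rate of scalar Lipschitz bandits in logarithmic space. The analysis needs the slope of $\rho$ to be at least some $\lambda>0$, and its constants diverge as $\lambda\to0$. They leave open the cases of vanishing slope, broader preference models and unknown $d_z$.

The obstacle is that a near-optimal arm can be a useless reference. Take $f(x)=x$ on $[0,1]$ and $\rho(u)=\frac12+\operatorname{sign}(u)(|u|-\frac12)_+$. The arm $1/2$ has zero regret and ties with every arm. It therefore cannot expose the arm $0$, which always loses to the winner. A learner with ample memory can record the weak regions as it discovers them, but a small-space learner has to recognize them again on every visit.

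*Which preference models admit the zooming rate in small space, and what is the best rate beyond them?*

We show that strong stochastic transitivity (SST) suffices and that moderate stochastic transitivity (MST) does not, and we determine the minimax exponent under MST. In the table, $L\asymp\log(T/\delta)$, upper bounds hold with probability $1-\delta$, and $a\ge1$ solves

$$a(a-1)=d_z(d_z+2).\tag{1}$$

| Preferences | Regret | Bits | Reference |
|---|---|---|---|
| Bi-Lipschitz transfer, $d_z$ known | $O(T^{\frac{d_z+1}{d_z+2}}L)$ | $O(d\log T)$ | Sharma et al. |
| SST | $O(T^{\frac{d_z+1}{d_z+2}}L^{\frac2{d_z+2}})$ | $O(d\log T)$ | Theorem 5.4 |
| MST | $\tilde O(T^{\frac a{a+1}})$ | $O(L\log T)$ | Theorem 5.8 |
| MST, $d_z=d$ | at least $T^{\frac a{a+1}-o(1)}$ | $T^{o(1)}$ | Theorem 6.1 |
| Condorcet winner only | $\tilde O(T^{\frac{a+d_z}{a+d_z+1}})$ | $O(L\log T)$ | Theorem 5.8 |

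None of our algorithms uses $d_z$. Their common tool is an *audit*, a search of the whole space for an arm that beats a given arm. Under SST, what an audit reveals can be absorbed into a single reference arm, so a few random audits suffice. Under MST, audits must be repeated, and the arms used in an audit must themselves be audited at a coarser scale. Equation (1) is the fixed point of this recursion.

## 2 Related Work

**Dueling bandits and stochastic transitivity.** Yue et al. (2012) study finitely many arms under SST and a triangle inequality. Running two adversarial bandit algorithms against each other avoids transitivity (Ailon et al., 2014; Dudík et al., 2015; Saha and Gaillard, 2022), but stores a weight for each arm. Falahatgar et al. (2017, 2018) find a near-best item with linearly many comparisons under SST and under MST, which they call medium transitivity. We borrow their rule of replacing an incumbent only by a certifiably better arm. The two conditions give the same linear complexity in their problem, whereas they give different exponents in ours. MST arises in choice models where some pairs are easier to compare than others (He and Natenzon, 2024).

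**Lipschitz bandits and limited memory.** The zooming rate is due to Kleinberg et al. (2008). Zhu and Huang (2025) attain it in logarithmic space by repeated depth-first search, which Sharma et al. (2026) adapt to duels using a reference arm. Our scans follow these two papers. Lyu and Huang (2026) prove memory lower bounds for scalar Lipschitz bandits with few batches, using fine cells inside coarse cells. Our construction has this geometry in each layer, but applies to fully adaptive learners. Cutting time into intervals and taking a union bound over memory states is the method of Borodin and Cook (1982).

## 3 Problem Setup and Regret Definition

Let $\mathcal X=[0,1]^d$ with the $\ell_\infty$ norm. At each time $t\le T$, the learner plays $(x_t,y_t)$ and observes a Bernoulli outcome with mean $\frac12+\Delta(x_t,y_t)$. The unknown function $\Delta$ satisfies $\Delta(x,y)=-\Delta(y,x)$.

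**Assumption 3.1 (Lipschitz preferences).** For a known integer $\Gamma\ge1$, we have $|\Delta(x,y)-\Delta(x',y)|\le\Gamma\|x-x'\|$ for all $x,x',y$. There is a Condorcet winner $x^\star$, meaning that $g(y):=\Delta(x^\star,y)\ge0$ for all $y$.

This assumption is in force throughout. We call $g(y)$ the gap of $y$.

**Definition 3.2 (Transitivity).** $\Delta$ satisfies SST if there is a total preorder $\succeq$ such that $x\succeq y$ implies $\Delta(x,y)\ge0$, and
$$x\succeq y\succeq y'\quad\Longrightarrow\quad\Delta(x,y')\ge\max\{\Delta(x,y),\Delta(y,y')\}.$$
It satisfies MST if the same holds with $\min$ in place of $\max$.

Suppose $f$ is 1-Lipschitz and $\rho$ is any nondecreasing $\Gamma$-Lipschitz transfer function with $\rho(-u)=1-\rho(u)$. Then $\Delta(x,y)=\rho(f(x)-f(y))-\frac12$ satisfies Assumption 3.1 and SST, with arms ordered by $f$. This includes the model of Sharma et al. We use the following standard property.

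**Lemma 3.3.** Under SST, $x\succeq y$ implies $\Delta(x,u)\ge\Delta(y,u)$ for every $u$.

*Proof.* If $y\succeq u$, apply SST to $(x,y,u)$. If $u\succeq x$, apply it to $(u,x,y)$. Otherwise $\Delta(x,u)\ge0\ge\Delta(y,u)$. ∎

### 3.1 Regret and memory

The regret is $R(T)=\sum_{t\le T}(g(x_t)+g(y_t))$. As in Sharma et al., zooming dimension $d_z\ge0$ means that $\{g\le\varepsilon\}$ can be covered by $C_z\varepsilon^{-d_z}$ balls of radius $\varepsilon$, for all $\varepsilon\in(0,1]$. This always holds with $d_z=d$ and $C_z=1$. Implicit constants may depend on $d,\Gamma,C_z,d_z$, except that the space bound $O(d\log T)$ shows its dependence on $d$.

A learner uses $W$ bits if it carries only a state in $\{0,1\}^W$ from one step to the next. Our upper bounds count all counters and use fresh random coins. Our lower bound also gives the learner a free clock and a free read-only random seed.

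## 4 AuditZoom and SieveZoom: Zooming with Audits

Let $\mathcal C_h$ be the set of centers of the closed dyadic cubes of side $2^{-h}$. These centers form a $2^d$-ary tree. Put $r_h=\Gamma2^{-h}$, and fix a branch $c_0^\star,c_1^\star,\dots$ whose cubes contain $x^\star$.

The cube of $c\in\mathcal C_h$ contains the parent and all descendants of $c$. Moving an argument of $\Delta$ from $c$ to any point of this cube changes the value by at most $r_h/2$. In particular, for all $y$,
$$\Delta(y,c_h^\star)\le r_h/2,\qquad|\Delta(c_h^\star,y)-g(y)|\le r_h/2.\tag{2}$$
A ball of radius $6r_h$ contains at most $(12\Gamma+1)^d$ points of $\mathcal C_h$. Hence there is a constant $N\ge1$ with
$$|\{c\in\mathcal C_h:g(c)\le6r_h\}|\le N2^{d_zh}.\tag{3}$$

For $T\ge2$ and $\delta\in(0,1)$, set $L=\lceil4\ln(2T/\delta)\rceil$ and $B=\lceil\log_2T\rceil$. Each algorithm has a precision parameter $H$. The symbol $\hat\Delta_i(x,y)$ always denotes a fresh empirical estimate from $n_i=2H^2L4^i$ duels.

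Subroutines produce their outputs one at a time and pause while the caller handles each output. Uniform choices from such a stream use reservoir sampling. Execution stops at time $T$.

### 4.1 Strong transitivity

The first algorithm keeps one global arm $A$, the anchor.

> **Algorithm 1: AuditZoom.** Set $H=2$, $M_0=1$ and $\beta_u=2\cdot4^d(u+1)^22^u$. Let $A$ be the root. In round $h=1,2,\dots$:
>
> 1. Run Scan$(h)$. For each output $y$, draw $\xi_y$ uniformly from $\{1,\dots,M_{h-1}\}$. For $j=1,\dots,h$, as long as $\xi_y\le L\beta_{h-j}$:
>    - run Audit$(y,j)$;
>    - if $\hat\Delta_j(A,y)>5r_j/4$, move on to the next output.
> 2. Let $M_h$ be the larger of $M_{h-1}$ and the number of outputs $y$ in step 1.
> 3. Play $(A,A)$ for $L^2M_h4^h$ steps.
>
> **Scan$(h)$.** Search depth-first from the root. At a center $c$ of depth $i$, compute $e=\hat\Delta_i(A,c)$. If $e<-r_i/4$, set $A\leftarrow c$. If $i=h$, output $c$. If $i<h$ and $e\le5r_i/4$, visit the children of $c$.
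>
> **Audit$(y,j)$.** For each output $b$ of a new call Scan$(j)$, set $A\leftarrow b$ if $\hat\Delta_j(b,y)-\hat\Delta_j(A,y)>r_j/2$.

An audit compares $b$ and $A$ through a third arm, so it can improve the anchor even when $b$ and $A$ tie.

### 4.2 Moderate transitivity

The second algorithm keeps an anchor $A_i$ for each depth $i$, and audit depths $0=v_0\le v_1\le\cdots$ with $v_h<h$ for $h\ge1$. Set $J=4(L+dB)$ and $H=B(J+2)$. For an integer $s\in[-H,H]$, say that *$b$ beats $c$ at $(i,s)$* if
$$\hat\Delta_i(b,c)>(2+s/H)\,r_i.$$
From its observed counts $M_i$, the algorithm computes the following cost estimates, in which empty sums are zero:
$$w_i=4^i2^{-v_i},\qquad\Sigma(v)=\sum_{i=1}^vM_i\Phi_i,\qquad\Phi_h=\sum_{i=1}^hM_iw_i+\Sigma(v_h),$$
$$G_h(v)=2^dM_{h-1}4^h2^{-v}+\Sigma(v).$$

> **Algorithm 2: SieveZoom.** Set $M_0=1$ and $s=H$. In round $h$, a *pass* is a call Sieve$(h,s)$ followed by $s\leftarrow s-1$. In round $h=1,2,\dots$:
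>
> 1. Choose the integer $v_h\in[v_{h-1},h-1]$ to minimize $G_h$.
> 2. Make a pass. Record its number $M_h$ of outputs and $2\cdot4^dJ$ independent uniform samples from them.
> 3. Make a pass. Let $A_h$ be an output $b$ that minimizes the number of samples $y$ with $\hat\Delta_h(b,y)\le5r_h$.
> 4. Set $y=A_h$ and repeat the following at most $J$ times. Make a pass, and let $S$ be the set of outputs that beat $y$ at $(h,-s)$, where $s$ is the parameter of this pass. If $S=\emptyset$, leave the loop. Otherwise, with probability $1/2$, replace $y$ by a uniform element of $S$.
> 5. Play $(y,y)$ for $2^h\Phi_h$ steps.
>
> **Sieve$(h,s)$.** Search depth-first from the root, and output each center reached at depth $h$. Discard a center $c$ of depth $1\le i<h$, together with its subtree, if either
> - $A_i$ beats $c$ at $(i,s)$, or
> - $i\le v_h$ and some output of a new call Sieve$(i,-s)$ beats $c$ at $(i,s)$.

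The *exhaustive variant* needs no transitivity. Its step 4 makes one pass, calls Sieve$(h,-s)$ for each output $y$, and keeps the first $y$ that no output of this call beats at $(h,s)$. Its step 5 lasts $2^hM_h\Phi_h$ steps. In either version, if a required output does not exist, the algorithm plays a fixed pair until time $T$.

## 5 Regret Analysis

Full proofs for this section are in Appendix A. In the *clipped run* of an algorithm, each estimate $\hat\Delta_i$ is projected onto the interval of radius $r_i/(2H)$ around its true value, and $B$ rounds are completed regardless of the horizon.

**Lemma 5.1 (Concentration).** With probability at least $1-2Te^{-L}$, the actual run agrees with the first $T$ steps of the clipped run.

The remaining lemmas of this section concern the clipped run.

### 5.1 AuditZoom

Assume SST. The *core* at depth $i$ is the set $\{c\in\mathcal C_i:\Delta(A,c)\le r_i\}$ for the current anchor. Let $D_i$ be this set at the end of round $i$, with $D_0=\mathcal C_0$.

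**Lemma 5.2 (The anchor only improves).**

(a) For every $y$, $\Delta(A,y)$ is nondecreasing in time. Hence cores shrink and $g(A)$ never increases.

(b) A call Scan$(h)$ outputs every center that is in the depth-$h$ core when the call ends, including $c_h^\star$. If it visits a center of depth at least 2, the grandparent of that center was in the core at some moment of the call.

(c) After round $h$, $g(A)\le r_h$.

(d) After Audit$(y,j)$, $\Delta(A,y)\ge g(y)-3r_j/2$.

Individual survivors can still have large gaps. The next lemma controls their total gap instead.

**Lemma 5.3 (Shrinking in aggregate).** With probability at least $1-2B^2e^{-L}$, for all $1\le j\le h\le B$,
$$M_h\le\min\{4^dM_{h-1},\ 2\cdot4^dN2^{d_zh}\},\qquad\sum_{c\in D_h}g(c)=O(r_hM_h),$$
and round $h$ makes at most $2\cdot4^dL\beta_{h-j}$ audits at depth $j$.

*Proof sketch.* Auditing a bad arm removes it and every worse arm from the core. Few bad arms rank above the best one selected for an audit.

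**Theorem 5.4 (Regret and space under SST).** AuditZoom uses $O(d\log T)$ bits. Under SST, with probability at least $1-\delta$,
$$R(T)=O\Big(T^{\frac{d_z+1}{d_z+2}}\,\big(\log(T/\delta)\big)^{\frac2{d_z+2}}\Big).$$

The exponent of $T$ cannot be improved. The linear transfer function satisfies SST, and for it Sharma et al. (Theorem 6.1) convert any dueling algorithm into a scalar one with twice the horizon and twice the regret. Scalar Lipschitz lower bounds therefore apply.

### 5.2 SieveZoom

The changing parameter $s$ makes successive noisy passes nested, although their outputs are never stored.

**Lemma 5.5 (Nested sieves).**

(a) Every call Sieve$(h,s)$ outputs $c_h^\star$. If $c_i^\star$ fails to beat $y$ at some $(i,s)$, then $g(y)\le4r_i$.

(b) Every center visited at depth $i$ has gap at most $5r_{v_i}$.

(c) Let $h'\le h$ and $s<s'$. Every depth-$h'$ center visited by a call Sieve$(h,s)$ is output by every call Sieve$(h',s')$ that runs to completion.

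**Lemma 5.6 (Few survivors and a good arm).** With probability at least $1-4Be^{-L}$, we have $M_h\le2^{d+1}N2^{d_zh}$ for all $h\le B$. Under MST, with probability at least $1-2Be^{-L}$, step 4 of every round $h\le B$ ends with $g(y)\le4r_h$.

**Lemma 5.7 (Cost of the recursion).** On the first event of Lemma 5.6, $\Phi_h=O(2^{ah})$, with $a$ as in (1). Also $\Phi_h\le(1+2^{d+2})\Phi_{h-1}$ for $h\ge2$.

*Proof sketch.* A pass at scale $r$ with audits down to scale $r^\theta$ costs about $r^{\theta-d_z-2}$, plus $r^{-\theta d_z}$ passes at scale $r^\theta$. Both terms equal $r^{-a}$ when
$$\theta=d_z+2-a=\frac a{d_z+a}.\tag{4}$$
The second equality is equivalent to (1). We take (4) as the definition of $\theta\in(0,1]$.

**Theorem 5.8 (Regret and space beyond SST).** Both versions of SieveZoom use $O(L\log T)$ bits. Each of the following holds with probability at least $1-\delta$.

(i) Under MST, SieveZoom has $R(T)=O(L^6T^{a/(a+1)})$.

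(ii) Under Assumption 3.1 alone, the exhaustive variant has $R(T)=O(L^6T^{(a+d_z)/(a+d_z+1)})$.

For $d_z=0$ we have $a=1$, and both bounds are $\tilde O(\sqrt T)$. For $d_z>0$ we have $d_z+1<a<d_z+2$.

## 6 Lower Bound

In this section $d_z=d$, so $a=\frac12(1+\sqrt{4d^2+8d+1})$.

**Theorem 6.1 (Memory lower bound).** For every $d\ge1$ and $\eta>0$ there is $\zeta>0$ such that the following holds for all sufficiently large $T$. For every learner with at most $T^\zeta$ bits, there is an MST instance on $[0,1]^d$, with $\Gamma=1$ and a unique Condorcet winner, on which
$$\mathbb E R(T)\ge T^{\frac a{a+1}-\eta}.$$

*Proof sketch.* The instance has layers of increasing scale. The learner must search layer 0, because the winner could be hidden there. A few hidden arms in layer $j$ beat random parts of layer $j-1$, and any of these arms could also be the winner. The learner cannot remember them all, so a low-regret search of layer $j-1$ requires many searches of layer $j$. These counts multiply, and every search of the last layer in this chain incurs regret. Appendix B gives the proof.

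**Corollary 6.2.** Let $C_d\log^2T\le W\le T^{o(1)}$, with $C_d$ sufficiently large. The minimax expected regret of $W$-bit learners over MST instances on $[0,1]^d$ with $\Gamma=1$ is $T^{\frac a{a+1}+o(1)}$.

This follows from Theorem 6.1 and Theorem 5.8(i) with $\delta=1/T$. The exponent is irrational, since $4d^2+8d+1=(2d+2)^2-3$ is not a square for $d\ge1$.

The loss is caused by the memory limit. On $K$ arms, Exp3 has expected regret $O(\sqrt{KT\log K})$ against each fixed arm, even for adaptively chosen rewards (Auer et al., 2002). Run one copy for each side of the duel on an $\varepsilon$-grid and add the two guarantees. This gives $\mathbb ER(T)=\tilde O(\sqrt{T\varepsilon^{-d}}+T\varepsilon)$, which is $\tilde O(T^{(d+1)/(d+2)})$ for the best $\varepsilon$.

## 7 Discussion and Future Work

The zooming rate in logarithmic space needs only strong transitivity. Under moderate transitivity, small-space learners pay a polynomial factor, whose exponent we have determined for the full Lipschitz class in every dimension.

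Some questions remain open. Our lower bound has $d_z=d$, and we do not claim that Theorem 5.8(i) is tight for fixed $d$ and $0<d_z<d$. With only a Condorcet winner, the lower bound still applies but our upper bound does not match it. Both algorithms also need an upper bound on the Lipschitz constant.

# Appendix

## A Proofs for the Regret Upper Bounds

We write $z=d_z$.

### A.1 Proof of Lemma 5.1

Given the past, Hoeffding's inequality shows that an estimate has error above $2^{-i}/(2H)\le r_i/(2H)$ with probability at most $2e^{-L}$. At most $T$ estimates begin by time $T$, so a union bound applies. Round $B$ takes more than $T$ steps, so the clipped run covers the horizon. ∎

### A.2 Proof of Lemma 5.2

Estimates at depth $i$ have error at most $r_i/4$.

(a) A replacement in Scan implies $\Delta(c,A)>0=\Delta(A,A)$. A replacement in Audit implies $\Delta(b,y)>\Delta(A,y)$. In both cases Lemma 3.3 rules out $A_{\rm old}\succeq A_{\rm new}$. Thus $A_{\rm new}\succeq A_{\rm old}$, and Lemma 3.3 gives the monotonicity. Finally, $g(A)=-\Delta(A,x^\star)$.

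(b) If $c$ is in the depth-$i$ core, its parent $p$ has $\Delta(A,p)\le3r_i/2\le r_{i-1}$, so $p$ is in the core too. By (a), a center that is in the core when the call ends was in it throughout, and so were its ancestors. All these ancestors pass their tests. By (2), $c_h^\star$ is always in the core.

Conversely, a depth-$i$ center whose children are visited had $\Delta(A,\cdot)\le3r_i/2$ when tested. At that moment its parent had $\Delta(A,\cdot)\le2r_i=r_{i-1}$.

(c) When $c_h^\star$ is tested, either it becomes the anchor or $\Delta(c_h^\star,A)\le r_h/2$. In both cases $g(A)\le r_h$ by (2), and (a) preserves this.

(d) After the audit handles $b=c_j^\star$, we have $\Delta(A,y)\ge\Delta(c_j^\star,y)-r_j$, whether or not a replacement occurred. Apply (2) and (a). ∎

### A.3 Proof of Lemma 5.3

By Lemma 5.2(a,b), $|D_h|\le M_h$, and in any round $h\ge i\ge2$,
$$\text{each center visited at depth $i$ has its grandparent in }D_{i-2}.\tag{5}$$
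So step 1 of round $h$ has at most $4^dM_{h-1}$ outputs, which also holds for $h=1$. Hence $M_h\le4^dM_{h-1}$.

Fix $j\le h$ and condition on the start of round $h$. Imagine that $\xi_c$ is drawn in advance for every $c\in\mathcal C_h$, and call $c$ *marked* if $\xi_c\le L\beta_{h-j}$. Marks are independent and have probability $p=\min\{1,L\beta_{h-j}/M_{h-1}\}$.

A mark is read only when its center is output. The number of depth-$j$ audits is therefore dominated by a binomial variable with mean at most $4^dL\beta_{h-j}$. By the Chernoff bound, it exceeds $2\cdot4^dL\beta_{h-j}$ with probability at most $e^{-L}$.

List the centers of $\mathcal C_h$ with $g>3r_j$ from best to worst under $\succeq$. No marked entry $y$ can lie in $D_h$. If it did, it would be output and would satisfy $\Delta(A,y)\le r_h$ throughout the round. Since $\beta$ is increasing, it would be audited at each depth $1,\dots,j$. Lemma 5.2(d) would then give $g(y)\le r_h+3r_j/2<3r_j$.

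By Lemma 3.3, each entry $y'$ after a marked entry $y$ has $\Delta(A,y')\ge\Delta(A,y)>r_h$ at the end of the round. Thus only the initial run of unmarked entries can meet $D_h$. Its length exceeds $X=M_{h-1}/\beta_{h-j}$ with probability at most $(1-p)^X\le e^{-L}$. Outside an event of probability $2B^2e^{-L}$, the audit bounds hold and, for all $j\le h$,
$$|\{c\in D_h:g(c)>3r_j\}|\le M_{h-1}/\beta_{h-j}.\tag{6}$$

Taking $j=h$ and using (3) gives $|D_h|\le N2^{zh}+M_{h-1}/(2\cdot4^d)$. By (5), step 1 of round $h\ge3$ has at most $4^dN2^{zh}+M_{h-3}/2$ outputs. Rounds 1 and 2 have at most $4^d$. Induction gives $M_h\le2\cdot4^dN2^{zh}$.

Finally, $g\le3r_0$ everywhere, so (6) yields
$$\sum_{c\in D_h}g(c)\le3r_hM_h+\sum_{j=1}^h\frac{3r_{j-1}M_{h-1}}{\beta_{h-j}}\le3r_hM_h\Big(1+\sum_{u\ge0}\frac1{(u+1)^2}\Big).\qquad∎$$

### A.4 Proof of Theorem 5.4

The events of Lemmas 5.1 and 5.3 hold together with probability at least $1-\delta$, because $e^{-L}\le\delta/(16T^4)$. Assume both.

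**One round.** Consider a call Scan$(j)$ in round $h\ge j$. By (5) and Lemma 5.3, the centers it visits at depth $i\ge2$ have total gap at most
$$4^d\sum_{c\in D_{i-2}}\big(g(c)+r_{i-2}\big)=O(r_iM_i).$$
There are $O(M_i)$ of these centers. Both bounds are trivial for $i\le1$. The anchor has gap at most $r_{h-1}\le2r_i$. The regret of the call is therefore $\sum_{i\le j}O(n_ir_iM_i)=O(L2^jM_j)$.

Audit$(y,j)$ is called only when $g(y)\le3r_{j-1}$. This is trivial for $j=1$. For $j\ge2$ it follows from Lemma 5.2(d) and the check at depth $j-1$. So the audit and the check after it also cost $O(L2^jM_j)$.

Step 3 costs $O(L^22^hM_h)$ by Lemma 5.2(c). Using the audit counts of Lemma 5.3, the regret of round $h$ is
$$R_h=O\Big(L^22^h\sum_{j=1}^h(h-j+1)^2M_j\Big).\tag{7}$$
If $z=0$, there are at most $M_h=O(1)$ audits at each depth, and we get $R_h=O(L^22^h)$ directly.

**All rounds.** Put $T'=T/L^2$. If $T'<1$, the theorem follows from $R(T)\le T$. Otherwise define the real number $h^*\ge0$ by $2^{(z+2)h^*}=T'$.

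If round $h$ starts by time $T$, then $M_{h-1}4^{h-1}\le T'$. For $j\le h$ and any fixed $\mu\in(0,1]$, Lemma 5.3 gives
$$M_j=O\big(\min\{2^{zj},T'4^{-h}\}\big)=O\big(2^{\mu zj}(T'4^{-h})^{1-\mu}\big).$$
For $z>0$, substituting into (7) gives
$$R_h=O\Big(L^2\,(T')^{\frac{z+1}{z+2}}\,2^{(\mu(z+2)-1)(h-h^*)}\Big).$$
For $z=0$, the same bound follows from $R_h=O(L^22^h)$ and $4^{h-1}\le T'$. Take $\mu=1$ for $h\le h^*$ and $\mu=1/(2z+4)$ for $h>h^*$. Both sums are geometric, and the total is $O(T^{\frac{z+1}{z+2}}L^{\frac2{z+2}})$.

**Space.** At most two scans are active at once. Each needs only its current node and target depth, since parents and next siblings can be computed. The algorithm thus stores a constant number of centers of depth at most $B$, and a constant number of counters, which can be capped at $T$. This is $O(d\log T)$ bits. ∎

### A.5 Proof of Lemma 5.5

(a) Thresholds at depth $i$ lie in $[r_i,3r_i]$, and errors are at most $r_i/2$. By (2), nothing beats $c_i^\star$ at any $(i,s)$, so the branch of $x^\star$ is never discarded. If $c_i^\star$ fails to beat $y$, then $\Delta(c_i^\star,y)\le7r_i/2$, and (2) gives $g(y)\le4r_i$.

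(b) This is trivial if $v_i=0$. Otherwise suppose the center is visited by Sieve$(h,s)$. Since $v_i<i$ and $v_i\le v_h$, its ancestor at depth $v_i$ survived an audit. By (a), that ancestor has gap at most $4r_{v_i}$. Moving to the center adds at most $r_{v_i}/2$.

(c) Consecutive thresholds differ by twice the maximal error. So if $b$ beats $c$ at $(i,s')$ in one test, it beats $c$ at $(i,s)$ in every test.

We use induction on $h'$, simultaneously for all $h,s,s'$. It suffices to show that a center $c$ of depth $i<h'$ discarded by Sieve$(h',s')$ is also discarded by Sieve$(h,s)$ if reached. This is immediate if $A_i$ beat $c$. Otherwise $i\le v_{h'}\le v_h$, and an output $b$ of Sieve$(i,-s')$ beat $c$ at $(i,s')$. Since $-s'<-s$, the induction hypothesis shows that every complete call Sieve$(i,-s)$ outputs $b$. This $b$ beats $c$ at $(i,s)$. ∎

Let $V_h$ be the output set in step 2 of round $h$, so that $|V_h|=M_h$. Every pass has $s\ge1$, so all calls made after that step have a strictly smaller parameter. By (c),
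$$\text{these calls visit only centers of $V_h$ at depth }h.\tag{8}$$
In particular, $M_{h+1}\le2^dM_h$.

### A.6 Proof of Lemma 5.6

**Counts.** Define $P(b)=\{c\in V_h:\Delta(b,c)\le4r_h\}$ for $b\in\mathcal C_h$, and $P^\star=\{c\in V_h:g(c)\le6r_h\}$. Condition on $V_h$. By Hoeffding's inequality, the sample frequencies of these $2^{dh}+1$ sets are all within $2^{-d-2}$ of their frequencies in $V_h$, except with probability $(2^{dh}+1)\cdot2e^{-J/4}\le4e^{-L}$.

In step 3, the count for $A_h$ is at least the number of samples in $P(A_h)$. By (2), the count for $c_h^\star$ is at most the number of samples in $P^\star$. Minimality and (3) give
$$|P(A_h)|\le N2^{zh}+2^{-d-1}M_h.$$
By (8), any depth-$h$ center that is visited and not discarded in round $h+1$ lies in $P(A_h)$. Hence $M_{h+1}\le2^dN2^{zh}+M_h/2$. The claim follows by induction from $M_1=2^d$.

**Step 4.** In iteration $t$, let $y_t$ be the current arm, $O_t$ the outputs, $S_t$ the outputs that beat $y_t$, and $\tau_t\ge r_h$ the threshold. With $e=r_h/(2H)$, we have $\tau_{t+1}=\tau_t+2e$. Put $O_0=V_h$. Lemma 5.5(c) gives $O_t\subseteq O_{t-1}$. Define
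$$Y_t=\{b\in O_{t-1}:\Delta(b,y_t)>\tau_t-e\},$$
and set $Y_t=\emptyset$ once the loop has been left. Then $S_t\subseteq Y_t$. Condition on the past and on the outcomes of the $t$-th pass, and suppose $S_t\ne\emptyset$.

- If $y_{t+1}=y_t$, each $b\in Y_{t+1}$ lies in $O_t$ and has $\Delta(b,y_t)>\tau_t+e$. So $Y_{t+1}\subseteq S_t$.
- Otherwise $y_{t+1}$ is uniform in $S_t$. For $b\in Y_{t+1}$, both $\Delta(b,y_{t+1})$ and $\Delta(y_{t+1},y_t)$ exceed $\tau_t-e>0$. Thus $b\succeq y_{t+1}\succeq y_t$, and MST gives $b\in Y_t$. By antisymmetry, the expected size of $Y_{t+1}\cap S_t$ is at most $|S_t|/2$.

The conditional expectation of $|Y_{t+1}|$ is therefore at most
$$\tfrac12|S_t|+\tfrac12\big(|Y_t|-\tfrac12|S_t|\big)\le\tfrac34|Y_t|.$$
So the probability that $S_1,\dots,S_J$ are all nonempty is at most $(3/4)^{J-1}2^{dB}\le2e^{-L}$. When $S_t=\emptyset$, Lemma 5.5(a) gives $g(y_t)\le4r_h$. Union bounds over rounds finish the proof. ∎

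### A.7 Proof of Lemma 5.7

Choose a constant $N'\ge1$ with $M_h\le2^dM_{h-1}\le N'2^{zh}$ for all $h\ge1$. Fix an integer $\sigma$ with $2^\sigma\ge8N'$, and put $K=N'2^{\sigma+2}$. We prove $G_h(v_h)\le K2^{ah}$ by induction. Since $a\ge1$, this gives
$$\Phi_h\le\sum_{i=1}^hG_i(v_i)\le2K2^{ah}.$$

The value $v=\max\{v_{h-1},\lfloor\theta h\rfloor-\sigma\}$ is feasible in step 1. By (4), the first term of $G_h(v)$ is at most
$$N'2^{(z+2-\theta)h+\sigma+1}=K2^{ah}/2.$$
If $v=v_{h-1}$, then $\Sigma(v)$ is zero for $h=1$, and is at most $G_{h-1}(v_{h-1})\le K2^{ah}/2$ for $h\ge2$. Otherwise $v\le\theta h-\sigma$. Since $\theta(z+a)=a$,
$$\Sigma(v)\le\sum_{i=1}^v2N'K2^{(z+a)i}\le4N'K2^{ah-\sigma}\le K2^{ah}/2.$$
This completes the induction. For the last claim,
$$\Phi_h\le\sum_{i=1}^{h-1}M_iw_i+G_h(v_{h-1})=\Phi_{h-1}+2^{d+2}M_{h-1}w_{h-1}\le(1+2^{d+2})\Phi_{h-1}.\qquad∎$$

### A.8 Proof of Theorem 5.8

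The required events from Lemmas 5.1 and 5.6 hold together with probability at least $1-\delta$.

Every depth-$i$ estimate compares two centers that have been visited at depth $i$. By Lemma 5.5(b), its regret is at most $10r_{v_i}n_i=\Lambda w_i$, where $\Lambda=20\Gamma H^2L=O(L^5)$.

By (8), a call Sieve$(h,\cdot)$ visits at most $M_i$ centers at depth $i$. Each needs one estimate and, if $i\le v_h$, one nested call with an estimate for each output. By induction on $h$, a call together with one depth-$h$ estimate per output has regret at most $\Lambda\Phi_h$.

(i) Steps 2–4 of round $h$ cost $O(J\Lambda\Phi_h)=O(L^6\Phi_h)$. Step 5 costs at most $8\Gamma\Phi_h$. If round $h\ge2$ starts by time $T$, then $2^{h-1}\Phi_{h-1}\le T$. Lemma 5.7 therefore gives $\Phi_h=O(\min\{2^{ah},T2^{-h}\})$ for every started round. These minima sum to $O(T^{a/(a+1)})$.

(ii) Nothing beats $c_h^\star$, so the exhaustive step finds an arm $y$. Lemma 5.5(a) gives $g(y)\le4r_h$. The round costs $O(L^6M_h\Phi_h)$. Since $M_h\Phi_h=O(M_{h-1}\Phi_{h-1})$, every started round has $M_h\Phi_h=O(\min\{2^{(a+z)h},T2^{-h}\})$. Sum as before.

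**Space.** The anchors, samples and recursion stack hold $O(L)$ centers and counters of $O(\log T)$ bits each. The $O(B)$ integers $M_i,v_i,\Phi_i$ also need $O(\log T)$ bits each. The sets $V_h$ and $S$ are never stored. ∎

## B Proof for the Regret Lower Bound

We use a standard change of measure.

**Lemma B.1.** Run a learner in two environments with laws $P$ and $Q$, whose win probabilities $p_t,p'_t\in[1/4,3/4]$ may depend on the history. Let $\tau\le T$ be a stopping time with $\sum_{t\le\tau}(p_t-p'_t)^2\le c$ on every history. Then $P(E)\le e^{3c}Q(E)^{1/2}$ for every event $E$ determined by time $\tau$.

*Proof.* Under $Q$, one step multiplies the conditional second moment of the likelihood ratio by
$$1+\frac{(p_t-p'_t)^2}{p'_t(1-p'_t)}\le e^{6(p_t-p'_t)^2}.$$
By optional stopping, the second moment at $\tau$ is at most $e^{6c}$. Apply Cauchy–Schwarz. ∎

By Jensen's inequality, the bound survives averaging over a random instance.

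### B.1 Construction

Here $a>1$ and $\theta=d+2-a=a/(d+a)<1$. Choose $k\ge2$ with $\theta^k\le\eta/4$. Then choose $\zeta>0$ with $(7k+1)\zeta\le\eta/4$ and $7\zeta<d\theta^k/(a+1)$. Put
$$m=\lceil T^\zeta\rceil,\qquad\varepsilon_j=T^{-\theta^j/(a+1)},\qquad\nu_j=\lceil\varepsilon_j^{-2}\rceil.$$
Constants below depend only on $d$ and $k$, and $T$ is large.

Take disjoint open cubes $\mathcal X_0,\dots,\mathcal X_k$ of side $1/(k+1)$, the *layers*. In $\mathcal X_j$ place $b_j\asymp\varepsilon_{j+1}^{-d}$ disjoint open balls of radius $\varepsilon_{j+1}$, the *blocks*. Within half the radius of each block's center, place the same number $K_j\asymp(\varepsilon_{j+1}/\varepsilon_j)^d$ of disjoint open balls of radius $\varepsilon_j$, the *cells*. The choice of $\zeta$ ensures $b_j\ge m^7$ for $j<k$. For a ball $u$ with center $\bar u$ and radius $r$, let $\phi_u(x)=\frac18(r-\|x-\bar u\|)_+$.

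Each layer $j\in\{1,\dots,k\}$ has $m$ labeled *kings*. King $\kappa$ receives a uniformly random cell $u_\kappa$ of $\mathcal X_j$. It also receives a set $\mathcal V_\kappa$ of *victims*, containing each block of $\mathcal X_{j-1}$ with probability $m^{-3}$. All these choices are independent, and together they form the *configuration*. With empty maxima equal to zero, define
$$\psi_\kappa=\max_{v\in\mathcal V_\kappa}\phi_v,\qquad F(x,y)=\max_\kappa\min\{\phi_{u_\kappa}(x),\psi_\kappa(y)\},\qquad\Delta_0(x,y)=F(x,y)-F(y,x).$$

A configuration is *clean* if no king's cell lies in a victim and at most half the blocks of $\mathcal X_0$ are victims. Each block is a victim with probability at most $m^{-2}$. By a union bound and Markov's inequality, the configuration is clean with probability at least $1-k/m-2/m^2$.

**Lemma B.2.** Fix a clean configuration. Let $u$ be a cell outside all victims and let $\gamma\in\{T^{-2},1\}$. Define
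$$U=\gamma\phi_u+T^{-4}\max_\kappa\phi_{u_\kappa},\qquad\Delta_{u,\gamma}(x,y)=\Delta_0(x,y)+U(x)-U(y).$$
Then $\Delta_{u,\gamma}$ is 1-Lipschitz in each argument, takes values in $[-1/4,1/4]$, satisfies MST, and has the unique Condorcet winner $\bar u$.

*Proof.* The first two claims hold because every $\phi$ is $\frac18$-Lipschitz and has height $o(1)$.

Order the arms by $U$. The function $U$ is positive on kings' cells and zero on victims. Thus $U(x)\ge U(y)$ implies $F(y,x)=0$, and
$$\Delta_{u,\gamma}(x,y)=F(x,y)+U(x)-U(y)\ge0.$$
Suppose $U(x)\ge U(y)\ge U(y')$. The point $y$ cannot lie in both a victim and a king's cell, so $F(x,y)=0$ or $F(y,y')=0$. Hence
$$\min\{\Delta_{u,\gamma}(x,y),\Delta_{u,\gamma}(y,y')\}\le U(x)-U(y')\le\Delta_{u,\gamma}(x,y').$$
Finally, $\bar u$ is the unique maximizer of $U$, because distinct cells are disjoint and $\gamma\varepsilon_0>T^{-4}$. So $\bar u$ strictly beats every other arm. ∎

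### B.2 What a small-space learner can do in one interval

Each time step consists of two *plays*, $x_t$ and $y_t$. For a time interval $I$, define
$$Z(I)=\sum_\kappa\sum_{t\in I}\big(\psi_\kappa(x_t)+\psi_\kappa(y_t)\big).$$
A play in a cell inside a victim of a layer-$j$ king adds at least $\varepsilon_j/16$ to $Z(I)$. We also use the following terms.

- A cell of $\mathcal X_j$ is *heavy* in $I$ if it receives at least $\nu_j$ plays in $I$.
- $I$ is a *$j$-sweep* if at least a $1/m$ fraction of the cells of $\mathcal X_j$ are heavy in $I$.
- For $j\ge1$, put $q_j=\nu_{j-1}K_{j-1}$. A block $v$ of $\mathcal X_{j-1}$ whose cells receive $n$ plays in $I$ has weight $\omega_v=\min\{1,n/q_j\}$. The interval $I$ is *$j$-spread* if these weights sum to at least $m^5$.

**Lemma B.3.** Run a learner with at most $m$ bits on $\Delta_0$. With probability $1-o(1)$ over the configuration and the run, uniformly in the learner, all intervals $I\subseteq[1,T]$ satisfy the following.

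(a) If $1\le j<k$ and $I$ is $j$-spread, then $I$ is a $j$-sweep or $Z(I)\ge q_j\varepsilon_j/16$.

(b) If $I$ is $k$-spread, then $Z(I)\ge\varepsilon_k/16$.

*Proof.* Fix $j$, a start time $t_0$ and a memory state. Start the learner from this state at time $t_0$. Let $\tau$ be the first time at which $I=[t_0,\tau]$ is $j$-spread, or $T$ if there is none. Let $E$ be the event that $I$ is $j$-spread and the conclusion fails. Both conclusions persist when an interval is extended, so these intervals are the only ones we need to consider.

We show that $P(E)\le2e^mm^{-m/2}$, where $P$ includes the random configuration. Generate the outcomes from one independent uniform variable per time step. From time $t_0$ on, the actual run then coincides with the run from one of the fixed states. A union bound over the at most $kT2^m$ choices proves the lemma.

For fixed weights $\omega_v\in[0,1]$ with sum at least $m^5$, the exponential Markov inequality gives
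$$\Pr\Big(\sum_{v\in\mathcal V_\kappa}\omega_v<1\Big)\le e\prod_v\big(1-m^{-3}(1-e^{-\omega_v})\big)\le e^{1-m^2/2}.\tag{9}$$
On $E$, every layer-$j$ king has $\sum_{v\in\mathcal V_\kappa}\omega_v<1$, since otherwise $Z(I)\ge q_j\varepsilon_j/16$.

(a) Define an environment $Q$ in which each layer-$j$ king *sleeps* until its cell is heavy in $[t_0,t-1]$, where $t$ is the current time. A sleeping king is omitted from the maximum defining $F$. The two environments differ in at most $m\nu_j$ steps, each time by at most $\varepsilon_j/8$. Lemma B.1 gives $P(E)\le e^mQ(E)^{1/2}$. We split $E$ into two cases.

*All layer-$j$ kings have cells that are heavy in $I$.* Let $n$ be the number of cells in $\mathcal X_j$. Fix all randomness except the positions of these $m$ kings. Number the cells of $\mathcal X_j$ in the order in which they become heavy, with a fixed rule for ties. Since $I$ is not a sweep, each king's cell has a number below $n/m$. These $m$ numbers determine the positions: replay the run, and wake each king in the cell that receives its number. So at most $(n/m)^m$ of the $n^m$ position vectors lead to this case, and its $Q$-probability is at most $m^{-m}$.

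*The cell of some layer-$j$ king $\kappa$ is not heavy in $I$.* Up to $\tau$, the run coincides with the run in which $\kappa$ sleeps forever. That run, including its stopping time and weights, is independent of $\mathcal V_\kappa$. By (9) and a union bound over $\kappa$, this case has $Q$-probability at most $me^{1-m^2/2}$.

Thus $Q(E)\le2m^{-m}$ for large $T$, which gives the required bound.

(b) Let $Q$ omit all layer-$k$ kings. The win probabilities at time $t$ differ by at most $\min\{1/8,Z(\{t\})\}$. Stop at $\tau$, or earlier if $Z([t_0,t])$ reaches $\varepsilon_k/16$. The event $E$ is determined by then, and the squared differences sum to at most 1. The run under $Q$ is independent of the victim sets of the layer-$k$ kings. By (9) and Lemma B.1, $P(E)\le e^3e^{1/2-m^2/4}$, which is smaller than required. ∎

### B.3 From one layer to the next

**Lemma B.4.** Suppose the conclusions of Lemma B.3 hold and $[1,T]$ is a 0-sweep. Then
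$$Z:=Z([1,T])=\Omega\big(m^{-7k}\,T^{\frac a{a+1}-\theta^k}\big).$$

*Proof.* Consider a $(j-1)$-sweep with $1\le j\le k$, and mark the first $\nu_{j-1}$ plays in each of its heavy cells in $\mathcal X_{j-1}$. There are at least $q_jb_{j-1}/m$ marks, and each block has at most $q_j$. So any subinterval with at least $m^5q_j$ marks is $j$-spread. Each time step has at most two marks. Cutting greedily gives at least $\lfloor b_{j-1}/(2m^6)\rfloor\ge b_{j-1}/m^7$ disjoint $j$-spread subintervals.

Let $E_j$ be the largest number of disjoint $j$-sweeps in $[1,T]$. Lemma B.3 gives
$$\frac{E_{j-1}b_{j-1}}{m^7}\le E_j+\frac{16Z}{q_j\varepsilon_j}\quad(1\le j<k),\qquad\frac{E_{k-1}b_{k-1}}{m^7}\le\frac{16Z}{\varepsilon_k}.$$
From $\varepsilon_j=\varepsilon_{j-1}^\theta$ and (4),
$$b_{j-1}\varepsilon_j^{-a}\asymp\varepsilon_j^{-d-a}=\varepsilon_{j-1}^{-a},\qquad q_j\varepsilon_j\asymp\varepsilon_{j-1}^{-d-2}\varepsilon_j^{d+1}=\varepsilon_j^{-a}.$$
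Put $e_j=E_j\varepsilon_j^{-a}$ and multiply the $j$-th inequality by $m^7\varepsilon_j^{-a}$. This yields
$$e_{j-1}=O\big(m^7(e_j+Z)\big)\quad(1\le j<k),\qquad e_{k-1}=O\big(m^7T^{\theta^k}Z\big).$$
Hence $e_0=O(m^{7k}T^{\theta^k}Z)$. Since $E_0\ge1$, we also have $e_0\ge T^{a/(a+1)}$. ∎

### B.4 Proof of Theorem 6.1

By averaging, fix a clean configuration for which the conclusions of Lemma B.3 hold with probability at least $3/4$. Let $P_0$ be the law of the run on $\Delta_0$.

**Case 1: $[1,T]$ is a 0-sweep with $P_0$-probability at least $1/2$.** Then the bound of Lemma B.4 holds with probability at least $1/4$. There are $km$ kings, so some king $\kappa$ satisfies
$$\mathbb E_0\sum_{t\le T}\big(\psi_\kappa(x_t)+\psi_\kappa(y_t)\big)=\Omega\big(m^{-7k-1}T^{\frac a{a+1}-\theta^k}\big)=\Omega\big(T^{\frac a{a+1}-\eta/2}\big).$$
Take the instance $\Delta_{u_\kappa,T^{-2}}$ of Lemma B.2. Its gap function satisfies $g(y)\ge F(\bar u_\kappa,y)\ge\psi_\kappa(y)$, so its regret is at least the sum above. Its win probabilities are within $T^{-2}$ of those of $\Delta_0$, so the two laws are within $1/T$ in total variation. The sum is at most $T$, so its expectation changes by at most 1. The expected regret is therefore $\Omega(T^{\frac a{a+1}-\eta/2})$.

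**Case 2: $[1,T]$ is a 0-sweep with $P_0$-probability less than $1/2$.** At least half the cells of $\mathcal X_0$ lie outside the victims. When $[1,T]$ is not a 0-sweep, at most a $2/m$ fraction of these cells are heavy. So one of them, $u$, fails to be heavy in $[1,T]$ with $P_0$-probability at least $1/4$.

Take the instance $\Delta_{u,1}$. Until $u$ becomes heavy, the squared differences from $\Delta_0$ sum to at most $2\nu_0(\varepsilon_0/8)^2+2T^{-7}\le1$. By Lemma B.1, $u$ fails to be heavy under $\Delta_{u,1}$ with probability at least $e^{-6}/16$. On this event at least $2T-\nu_0\ge T$ plays fall outside $u$, and each has gap at least $\varepsilon_0/8-T^{-4}$. The expected regret is $\Omega(T\varepsilon_0)=\Omega(T^{a/(a+1)})$.

In both cases the instance is admissible by Lemma B.2, and its expected regret exceeds $T^{\frac a{a+1}-\eta}$ for large $T$. ∎
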